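# Deep Hedging Beyond Unimodality: Anchored Problems and a Case for Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when deep hedging finds a near-optimal strategy although the optimal action-value function $Q^*$ has several modes, as happens under fixed or capped fees. Maggiolo, Nuti, Štrupl and Szehr tie its success to unimodality of $Q^*$ in every state. We show that a strict form of unimodality is needed in only *one* state of each connected region where the optimal action is unique and non-degenerate. Our setting has a finite horizon, smooth rewards with a quadratic risk term, and smooth, mutually comparable transition densities. The policy is a residual encoder-decoder network with fixed features. For large width, small weight decay and large depth, every critical point above a prescribed level of the training objective is $\varepsilon$-optimal, and stochastic gradient training approaches such points with high probability. We verify the condition for a multi-period tracking model with a steep, smoothed fixed fee. The condition can also be enforced: in bounded, smoothly driven Markov markets with observed innovations and bounded positions, it suffices to smooth the simulator and add two random inputs. Deep hedging then becomes $\varepsilon$-optimal for any number of assets and arbitrary continuous costs and utilities. We give no bounds on network size or training time.

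## 1. Introduction

*Deep hedging* (DH) [2] represents a trading strategy by neural networks (NNs) and trains them by differentiating along simulated market paths. Many practical costs are not convex, because brokers charge per ticket, cap their commissions or grant discounts. The optimal action-value function $Q^*$ may then have several modes, for instance one for keeping the position and one for rebalancing it.

Maggiolo et al. [1] show that $Q^*$ is concave in the action under convex costs and concave increasing utility. They relate unimodality of $Q^*$ in all states to unimodality of the training objective, and they exhibit markets where DH selects a wrong mode while AlphaZero does not. They also note that AlphaZero scales poorly with the number of assets. This leaves the question of whether gradient training of a deterministic policy can have a global guarantee when $Q^*$ is multimodal.

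We give such a guarantee. Call a connected region of states with a unique, non-degenerate optimal action a *regime*. Call a state in a regime an *anchor* if $Q^*$ has no other critical action there. Our hypothesis is that almost every state lies in a regime with an anchor. For the smooth problems and residual networks of Sec. 2 we prove the following.

*1.* Under this hypothesis, every suboptimal smooth policy can be improved to first order by one residual layer. Above any fixed level of performance, the required width and the size of the gradient do not depend on the complexity of the policy (Thm. 1).

*2.* Under the same hypothesis, with large width, small weight decay and large depth, all critical points above a prescribed objective level are $\varepsilon$-optimal (Thm. 2). Hence stochastic gradient training from any given bounded smooth policy succeeds with high probability (Cor. 1).

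*3.* The hypothesis holds, for every horizon, in a tracking model with a steep, smoothed fixed fee, where $Q^*$ is multimodal (Thm. 3). It also holds for arbitrary bounded smooth frictions if the target and the weight of the risk term are transient signals with a wide enough range (Thm. 4).

*4.* Such signals can be added artificially. This yields an $\varepsilon$-optimal version of DH for arbitrary continuous costs and utilities in the bounded markets of Sec. 2.1 (Thm. 5).

The reason is that a network does not optimize each state separately. A continuous policy that changes mode has a thin transition zone, and the gradient moves this zone until both modes have the same value there. Optimality therefore spreads from an anchor through its whole regime.

Earlier guarantees need a benign problem at each step. Bhandari and Russo [3] exclude suboptimal stationary points when the single-period problems have none. The results in [4, 5] use stochastic policies, for which the one-step objective is linear in the action probabilities. Landscape theorems for deep and residual networks [6, 7, 8] assume a loss that is convex in the network output. Recent convergence theorems for learned control and hedging strategies [9, 10] concern global optimizers of the training problem. Holl and Thuerey [11] observe that a network trained on many non-convex problems often beats separate optimization, and explain this in a signal-plus-noise model. To our knowledge, no earlier theorem shows near-optimality of the critical points of a deterministic policy network for multimodal $Q^*$.

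Several of our ingredients are borrowed. Deforming the argument of a function is the classical inner variation, and the matching of values is the Weierstrass–Erdmann corner condition [14]. That a few easy sites can pull a coupled system to its global optimum is known from spatially coupled codes [15], where it can be proved by shifting a profile [16]. Lem. 3 is a discrete energy conservation law of the kind that Owhadi [17] derives for minimizers of regularized residual networks. The signals in Thm. 4 form a proximal homotopy. Lin et al. [13] learn homotopy paths with a network. Li et al. [12] feed the center of a quadratic penalty to a network and prove convergence when the penalty makes every instance convex.

Three matters lie outside the scope of this paper. (1) Our proofs use compactness and give no rates. (2) We treat one architecture, whose inner feature weights are not trained. (3) Discontinuous fees and hard cash constraints must first be replaced by continuous approximations.

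## 2. Replication strategies and their training

Throughout, $|\cdot|$ is the Euclidean norm of a vector or array. The class $C_b^3$ consists of the bounded functions with bounded continuous derivatives up to order three.

### 2.1. The replication problem

We use notation close to [1]. The market state follows $X_{k+1}=\Phi_k(X_k,\xi_{k+1})$ with independent, observed innovations $\xi_k$. Its first $m$ coordinates are asset prices. We assume that $\Phi_k(\cdot,\xi)$ is bounded in $C_b^3$, uniformly in $\xi$. Trinomial and Black–Scholes dynamics have this form after smooth truncation of prices and returns.

At date $k<n$ the investor chooses holdings $\delta_{k+1}\in[-1,1]^m$. With $Y_k=(X_k,\delta_k,W_k)$ and a given $Y_0$, wealth evolves as

$$W_{k+1}=W_k+\delta_{k+1}\cdot(X^{1:m}_{k+1}-X^{1:m}_k)-c_k(\delta_{k+1},Y_k).$$

The terminal result is $PL_n=W_n+Z(X_n)$. The costs $c_k$, the liability $Z$ and the utility $u$ are arbitrary continuous functions. We write $u^*$ for the supremum of $\mathbb E[u(PL_n)]$ over non-anticipating strategies.

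### 2.2. Smooth Markov decision processes

Training takes place in a Markov decision process (MDP) with dates $k=0,\dots,n-1$, states $S_k\in\mathbb R^d$ and actions $a_k\in\mathbb R^m$. It has an initial density $\mu$, transition densities $\lambda_k(s'|s,a)$ and rewards $r_k(s,a)$. We call it *smooth* if two conditions hold.

**(H1)** The rewards have the form
$$r_k(s,a)=b_k(s,a)-\tfrac12(a-z_k(s))^\top\Gamma_k(s)(a-z_k(s)).$$
Here $b_k,\Gamma_k\in C_b^3$, the matrix $\Gamma_k$ is symmetric and uniformly positive definite, and $z_k$ is $C^3$ and Lipschitz.

**(H2)** The densities $\mu>0$ and $\lambda_k$ are $C^3$, and $\mu$ has a finite second moment. For some $C$ we have $\lambda_k(s'|s,a)\ge\mu(s')/C$, and all partial derivatives of orders $0$ to $3$ of $\mu(s')$ and $\lambda_k(s'|s,a)$ are at most $C\mu(s')$ in absolute value.

No convexity is imposed on $b_k$, which contains costs and terminal utility.

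Let $\Pi$ be the set of policies $\pi=(\pi_k)_k$ whose components are bounded and $C^1$ with bounded derivative. Starting from $V_n^\pi=V_n^*=0$, define
$$Q^\pi_k(s,a)=r_k(s,a)+\int V^\pi_{k+1}(s')\lambda_k(s'|s,a)\,ds',\qquad V_k^\pi(s)=Q_k^\pi(s,\pi_k(s)).$$
Define $Q_k^*$ from $V^*_{k+1}$ in the same way, and put $V_k^*=\max_aQ_k^*(\cdot,a)$. The objective is $J(\pi)=\int V_0^\pi\mu$ and the optimal value is $J^*=\int V_0^*\mu$.

The assumptions have three direct consequences.

- $V_k^*$ is continuous and $|V_k^*|\le\sum_j\|b_j\|_\infty$. For the lower bound, take $a=z_k(s)$.
- $Q_k^*-r_k\in C_b^3$. Hence all critical points of $Q_k^*(s,\cdot)$ lie within a fixed distance of $z_k(s)$.
- Under any policy, the density $\rho_k$ of $S_k$ is at least $\mu/C$. This density and its derivatives up to order three are bounded by $C\mu$.

### 2.3. Deep Hedging with residual layers

Fix a dense sequence $(\alpha_i)$ in $\mathbb R^{1+d+m}$. Independent Gaussian draws are almost surely dense. Put
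$$\varphi_i(s)=\tanh(\alpha_i\cdot(1,s,0)),\qquad\psi_i(s,a)=\tanh(\alpha_i\cdot(1,s,a)).$$
For a width $N$ let $\varphi=(\varphi_1,\dots,\varphi_N)$ and $\psi=(a,\psi_1,\dots,\psi_N)$. A layer with weight matrices $x=(A,B)$ transforms a map $f:\mathbb R^d\to\mathbb R^m$ into
$$(T_xf)(s)=a+B\psi(s,a),\qquad\text{where } a=f(s+A\varphi(s)).$$
Thus $A$ deforms the input, $B$ corrects the output, and $T_0$ is the identity.

Fix an initial policy $\pi^0\in C_b^3$, for example zero or a previously trained $\tanh$ network. The policy of depth $L$ is
$$\pi^x_k=T_{x_{k,1}}T_{x_{k,2}}\cdots T_{x_{k,L}}\pi_k^0 .$$
This is a residual network [19] in encoder-decoder form with skip connections [20]. DH maximizes
$$F(x)=J(\pi^x)-\frac{\beta L}{2}\sum_{k,l}|x_{k,l}|^2 .\tag{2.1}$$
In the customary scaling $x=\tilde x/L$, the penalty is weight decay of strength $\beta$, averaged over layers.

## 3. On the Optimality of Critical Points of Deterministic Policy Search

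We first show that a single layer detects every suboptimal policy. We then show that at a critical point of a deep network the outermost layer has almost no gradient.

### 3.1. Regimes and Anchors

Fix a date $k$. A state $s$ is *regular* if $Q_k^*(s,\cdot)$ has a unique global maximizer and the Hessian there is negative definite. The regular states form an open set (see step *(iv)* below), whose connected components are the *regimes*. A regular state is an *anchor* if the maximizer is the only critical point of $Q_k^*(s,\cdot)$.

**Definition.** A smooth MDP is *anchored* if, at every date, almost every state lies in a regime that contains an anchor.

In all other states $Q^*$ may have any number of modes. App. C shows that this hypothesis cannot be dropped.

### 3.2. Anchors and the Gradient of a Single Layer

For $\pi\in\Pi$ let $G_N(\pi)$ be the gradient at zero of
$$(y_0,\dots,y_{n-1})\mapsto J(T_{y_0}\pi_0,\dots,T_{y_{n-1}}\pi_{n-1}).$$

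**Theorem 1** (One Layer Detects Suboptimality). *Consider a smooth, anchored MDP, and let $\varepsilon>0$ and $J_0\in\mathbb R$. There are $N_0$ and $\theta>0$ such that $|G_N(\pi)|\ge\theta$ for all $N\ge N_0$ and all $\pi\in\Pi$ with $J_0\le J(\pi)\le J^*-\varepsilon$.*

The bound is uniform over policies with arbitrarily many, arbitrarily sharp transitions between modes. The proof uses one lemma, which is proved in App. B.

**Lemma 1** (Features determine distributions). *Let $\sigma_0$ be a finite signed measure and $\sigma_1$ a finite vector measure on a Euclidean space. Suppose that $\int f\,d\sigma_0+\int\nabla f\cdot d\sigma_1=0$ for $f(y)=\tanh(e+w\cdot y)$ and a dense set of pairs $(e,w)$. Then the identity holds for all $f\in C_c^1$.*

*Proof of Thm. 1.* We first compute $G_N$. We have
$$J(\pi)=\text{const}+\int Q_k^\pi(s,\pi_k(s))\rho_k(s)\,ds,$$
where the constant, $Q_k^\pi$ and $\rho_k$ do not depend on $\pi_k$. Put $g_k(s)=\partial_aQ_k^\pi(s,\pi_k(s))$. As in the deterministic policy gradient formula [18], the entries of $G_N(\pi)$ are
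$$\int\psi_i(s,\pi_k)\,g_k\,\rho_k\,ds,\qquad\int g_k\pi_k^\top\rho_k\,ds,\qquad\int\varphi_i\,(D\pi_k)^\top g_k\,\rho_k\,ds\qquad(i\le N).\tag{3.1}$$
The chain rule gives $\nabla V_k^\pi=\partial_sQ_k^\pi+(D\pi_k)^\top g_k$. Both $V_k^\pi$ and its gradient grow at most quadratically, so $\rho_k\varphi_iV_k^\pi\in W^{1,1}$. Integration by parts turns the last entry of (3.1) into
$$-\int\Big[Q_k^\pi\,(\nabla\varphi_i+\varphi_i\nabla\log\rho_k)+\varphi_i\,\partial_sQ_k^\pi\Big]_{a=\pi_k(s)}\rho_k\,ds .\tag{3.2}$$
This expression contains no derivative of the policy.

Suppose that the theorem fails. Since $G_N$ is part of $G_{N'}$ for $N\le N'$, there are $\pi^{(j)}\in\Pi$ with
$$J_0\le J(\pi^{(j)})\le J^*-\varepsilon,\qquad |G_j(\pi^{(j)})|\le1/j .$$
We show by backward induction that $V_k^{\pi^{(j)}}\to V_k^*$ in $L^1(\mu)$ along a subsequence. For $k=0$ this is a contradiction. The claim is trivial for $k=n$. Assume it for $k+1$ and write $Q=Q_k^*$.

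*(i) Compactness.* By (H2), $Q_k^{\pi^{(j)}}-Q$ and its first derivatives tend to zero uniformly. Let $M_j$ be the law of $(S_k,a_k)$ under $\pi^{(j)}$, and let $\rho^{(j)}$ be the density of $S_k$. By (H1), (H2) and $J(\pi^{(j)})\ge J_0$, the $M_j$ have bounded second moments.

Pass to a subsequence such that $M_j\to M$ weakly and, by the Arzelà–Ascoli theorem, $\rho^{(j)}\to\rho\ge\mu/C$ in $C^1_{\rm loc}$. Write $M(ds,da)=\rho(s)\,ds\,\nu_s(da)$. From (3.1) and (3.2) we obtain, for every $i$,
$$\int\psi_i\,\partial_aQ\,dM_j\to0,\qquad\int a\cdot\partial_aQ\,dM_j\to0,\tag{3.3}$$
$$\int\big[Q\,(\nabla\varphi_i+\varphi_i\nabla\log\rho^{(j)})+\varphi_i\,\partial_sQ\big]\,dM_j\to0 .\tag{3.4}$$

*(ii) The limit uses only critical actions.* Since $\partial_aQ$ grows at most linearly, (3.3) gives $\int\psi_i\,\partial_aQ\,dM=0$ for all $i$. By Lem. 1, $\partial_aQ=0$ holds $M$-almost everywhere.

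Next write $a\cdot\partial_aQ=-a^\top\Gamma_ka+R$, where $|R|\le C|a|(1+|s|)$. The function $|s|^2$ is uniformly integrable under the $M_j$, because $\rho^{(j)}\le C\mu$. By the Cauchy–Schwarz inequality, so is $R$. The second limit in (3.3) and the identity $\int a\cdot\partial_aQ\,dM=0$ now give
$$\int a^\top\Gamma_ka\,dM_j\to\int a^\top\Gamma_ka\,dM .$$
Hence $|a|^2$ is uniformly integrable as well. So the integrals of all continuous functions of at most quadratic growth converge.

*(iii) Values match.* Put
$$v(s)=\int Q(s,a)\,\nu_s(da),\qquad w(s)=\int\partial_sQ(s,a)\,\nu_s(da).$$
By *(ii)*, both functions are locally essentially bounded. The functions $\nabla\log\rho^{(j)}$ are uniformly bounded and converge locally uniformly. We may therefore pass to the limit in (3.4) and get
$$\int\big[v\,\nabla(\rho f)+w\,\rho f\big]\,ds=0$$
for $f=\varphi_i$. Lem. 1, applied to each component, extends this to all $f\in C_c^1$. As $\rho$ is positive and $C^1$, the product $\rho f$ ranges over all of $C_c^1$. Thus $\nabla v=w$ in the sense of distributions.

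After a change on a null set, $v$ is locally Lipschitz. In particular, the value attained by the limit cannot jump where the mode changes.

*(iv) Optimality spreads.* Let $s^0$ be regular. By the implicit function theorem, for $s$ in a ball $O$ around $s^0$ there is exactly one critical point $a^*(s)$ in a fixed neighborhood of the maximizer at $s^0$. It is non-degenerate and $C^1$ in $s$.

All other critical points lie in a fixed compact set outside that neighborhood. After shrinking $O$, their values are therefore at most $Q(s,a^*(s))-e$ for some $e>0$. If $s^0$ is an anchor, compactness shows that there are no other critical points once $O$ is small enough. In both cases $O$ consists of regular states, and $\nabla V_k^*(s)=\partial_sQ(s,a^*(s))$ on $O$.

Let $D=V_k^*-v\ge0$ and $p(s)=\nu_s(\{a\ne a^*(s)\})$. By *(ii)* and *(iii)*, almost everywhere on $O$,
$$D\ge e\,p,\qquad|\nabla D|=|\partial_sQ(s,a^*(s))-w(s)|\le C'p\le (C'/e)\,D .$$
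So $\log(D+t)$ is $(C'/e)$-Lipschitz on $O$ for every $t>0$. Letting $t\downarrow0$ shows that $D$ vanishes either everywhere on $O$ or nowhere on $O$. The zero set of $D$ is thus open and closed in each regime.

Near an anchor we have $p=0$ almost everywhere, and hence $D=0$. Since the MDP is anchored, $D=0$ almost everywhere.

*(v) Conclusion.* By *(i)* and *(ii)*,
$$\int\big(V_k^*-V_k^{\pi^{(j)}}\big)\rho^{(j)}\,ds=\int(V_k^*-Q)\,dM_j+o(1)\to\int D\rho\,ds=0 .$$
The integrand on the left is non-negative and $\rho^{(j)}\ge\mu/C$. This completes the induction. ∎

### 3.3. Residual Networks and Global Optimality

The following theorem is our main result.

**Theorem 2** (Near-Optimality of Critical Points). *Consider a smooth, anchored MDP and the network of Sec. 2.3. Let $\varepsilon>0$ and $J_0<J^*$. There are $N_0$ and $\beta_0>0$ with the following property. For all $N\ge N_0$ and $0<\beta\le\beta_0$ there is $L_0$ such that, for all $L\ge L_0$,*
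$$\nabla F(x)=0\ \text{ and }\ F(x)\ge J_0\qquad\Longrightarrow\qquad J(\pi^x)\ge J^*-\varepsilon .$$

The theorem concerns finite networks and covers saddle points as well as local maxima. The level $J_0$ is arbitrary and can be placed below the value at initialization. The proof needs two lemmas, which hold in every smooth MDP and are proved in App. B.

**Lemma 2** (Bounds uniform in depth). *We have $\pi^x\in\Pi$, and $x\mapsto J(\pi^x)$ is $C^3$. Given $N$ and $R$, its partial derivatives of orders one to three are bounded on $\{\sum_{k,l}|x_{k,l}|\le R\}$ by a constant that does not depend on $L$.*

**Lemma 3** (Layers have almost equal norms). *Fix $N$, $\beta$ and $R$. Uniformly over the critical points of $F$ with $\sum_{k,l}|x_{k,l}|\le R$,*
$$|x_{k,l}|=O(L^{-1}),\qquad|x_{k,l}|^2-|x_{k,l+1}|^2=O(L^{-4}).$$

*Proof of Thm. 2.* Take $N_0$ and $\theta$ from Thm. 1, applied with $\varepsilon/2$ and $J_0-1$. Put $\Delta=J^*-J_0$ and $\beta_0=\theta^2/(8\Delta)$. Fix $N\ge N_0$ and $\beta\le\beta_0$. The constants below do not depend on $L$ or $x$.

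Let $x$ be critical with $F(x)\ge J_0$. By (2.1) and the Cauchy–Schwarz inequality,
$$\sum_{k,l}|x_{k,l}|^2\le\frac{2\Delta}{\beta L},\qquad\sum_{k,l}|x_{k,l}|\le R:=\sqrt{2n\Delta/\beta}.$$
By Lem. 3, the squared norm of each first layer exceeds the average over layers by at most $O(L^{-3})$. Therefore
$$\sum_k|x_{k,1}|^2\le\frac{2\Delta}{\beta L^2}+O(L^{-3}).$$
Criticality means that $\nabla_{x_{k,1}}J=\beta L\,x_{k,1}$, so
$$\sum_k|\nabla_{x_{k,1}}J|^2\le2\beta\Delta+O(L^{-1})\le\frac{\theta^2}4+O(L^{-1}).$$

Let $\pi'$ be the policy obtained by setting all first layers to zero. This moves at most $n$ layers, each by $O(L^{-1})$. At the new weights, the gradient of $J$ in the first layers is $G_N(\pi')$. Lem. 2 thus gives
$$J(\pi')=J(\pi^x)+O(L^{-1}),\qquad|G_N(\pi')|\le\theta/2+O(L^{-1/2}).$$
For large $L$ we have $J(\pi')\ge J_0-1$ and $|G_N(\pi')|<\theta$. Thm. 1 forces $J(\pi')>J^*-\varepsilon/2$. Hence $J(\pi^x)\ge J^*-\varepsilon$ for large $L$. ∎

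Since $F$ has compact superlevel sets, Thm. 2 gives a guarantee for training. Consider the iteration
$$x^{t+1}=x^t+\eta_t\big(\nabla F(x^t)+e_{t+1}\big),\qquad x^0=0 .\tag{3.5}$$
Assume that, given the past, $e_{t+1}$ has mean zero and a second moment bounded by a locally bounded function of $x^t$. App. A proves the next result and checks this assumption for the pathwise gradients of Secs. 4.1 and 4.3.

**Corollary 1.** *In a smooth, anchored MDP choose $N,\beta,L$ as in Thm. 2 with $J_0=J(\pi^0)-1$. For every $p>0$ there is $c>0$ such that, for all deterministic steps $\eta_t>0$ with $\sum\eta_t=\infty$ and $\sum\eta_t^2\le c$,*
$$\mathbb P\Big(\liminf_{t\to\infty}J(\pi^{x^t})\ge J^*-\varepsilon\Big)\ge1-p .$$

## 4. Anchored Replication Problems

Sec. 4.1 treats a model that is anchored without auxiliary inputs. Sec. 4.2 gives a general source of anchors, and Sec. 4.3 applies it to the problem of Sec. 2.1.

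### 4.1. Deep hedging in a tracking model with a fixed fee

Hedging under small costs is commonly reduced to tracking the frictionless hedge [21]. Let $s\in\mathbb R$ be the deviation from that hedge before trading and $a\in\mathbb R$ the deviation afterwards. Consider
$$r_k(s,a)=-a^2-c(a-s),\qquad S_{k+1}=\ell(a_k)+\xi_{k+1},\qquad c(t)=\kappa\,\chi(t/h).\tag{4.1}$$
We make the following assumptions.

- $S_0,\xi_1,\xi_2,\dots$ are independent with a common positive $C^3$ density $\mu$. This density is even and non-increasing on $[0,\infty)$, has a finite second moment, and satisfies $|\mu^{(i)}|\le C\mu$ for $i\le3$. The logistic law is an example.
- $\ell\in C_b^3$ is odd and non-decreasing. It models a risk limit and may be the identity on any given bounded interval.
- $\chi\in C^3$ is even and non-decreasing on $[0,\infty)$, with $\chi(0)=0$, $\chi''(0)>0$ and $\chi=1$ on $[1,\infty)$.

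Thus every trade of size at least $h$ pays the fee $\kappa>0$.

**Theorem 3.** *There is $h_0\in(0,1)$, independent of $n$, such that for $0<h\le h_0$ the MDP (4.1) is smooth and anchored. At every date, $Q_k^*(s,\cdot)$ has at least two strict local maxima whenever $h<|s|\le1$.*

*Proof.* (H1) is immediate. (H2) holds because $\ell$ is bounded and $\log\mu$ is Lipschitz. Write
$$P_k=-V_k^*,\qquad -Q_k^*(s,a)=U(a)+c(a-s),\qquad U(a)=a^2+\mathbb E\,P_{k+1}(\ell(a)+\xi_{k+1}).$$

We show by backward induction that $P_k$ is even, non-decreasing on $[0,\infty)$, and of oscillation at most $\kappa$. This holds for $P_n=0$. Assume it for $P_{k+1}$. Then $P_{k+1}$ is a constant minus a positive mixture of indicators of intervals $[-t,t]$. For $y\ge0$,
$$\frac{d}{dy}\int_{-t}^t\mu(s-y)\,ds=\mu(t+y)-\mu(t-y)\le0 .$$
Hence $U$ is even, $U'(a)\ge2a$ for $a\ge0$, and $U''(0)\ge2$. The oscillation bound gives $|U''|\le K$ and so $|U'(a)|\le K|a|$, where $K$ depends only on $\kappa$, $\mu$ and $\ell$.

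It follows that $P_k$ is even and $U(0)\le P_k\le U(0)+\kappa$. For $s\ge0$ every optimal action $a$ lies in $[0,s]$. Using the action $\max(a-t,0)$ in the state $s-t$, for $0<t\le s$, shows that
$$P_k(s-t)\le P_k(s),\quad\text{with strict inequality if } a>0 .\tag{4.2}$$
This closes the induction.

Choose $t_0\in(0,1)$ with $\chi''\ge\chi''(0)/2$ on $[0,t_0]$. Choose $h_0<1$ such that, for $h\le h_0$,
$$K(\sqrt\kappa+2)\,h<\kappa\chi(t_0),\qquad2Kh^2<\kappa\chi''(0).\tag{4.3}$$
Then $-Q_k^*(s,\cdot)$ has a positive second derivative on $I_s=[s-t_0h,s+t_0h]$.

Let $\bar s$ be the smallest $s\ge0$ with $P_k(s)=U(0)+\kappa$. We have $\bar s>0$ because $P_k(0)=U(0)$. We have $\bar s\le\sqrt\kappa+h$ because, for $s\ge\sqrt\kappa+h$, every action satisfies $|a-s|\ge h$ or $a^2\ge\kappa$. By symmetry it suffices to consider $s\ge0$.

*The no-trade band.* Let $s<\bar s$. An optimal action has $c(a-s)<\kappa$, so $s-a<h$. Comparison with the action $s$ gives
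$$c(a-s)\le U(s)-U(a)\le K(\sqrt\kappa+1)h .$$
By (4.3), $a$ lies in $I_s$. It is therefore unique and non-degenerate, and $(-\bar s,\bar s)$ consists of regular states. The state $0$ is an anchor, since $U'(a)+c'(a)$ vanishes only at $a=0$.

*The trading region.* On $(\bar s,\infty)$ the function $P_k$ is constant. By (4.2), the only optimal action there is $a=0$. Consequently $c=\kappa$ on $(\bar s,\infty)$, and the second derivative of $-Q^*_k(s,\cdot)$ at $0$ is $U''(0)>0$. These states are regular.

Every $s>\bar s$ with $2(s-h)>\|c'\|_\infty$ is an anchor. Indeed, the derivative $U'(a)+c'(a-s)$ is then positive for $|a-s|<h$, and equals $U'(a)$ elsewhere.

*Multimodality.* Let $h<s\le1$. The fee is constant near $a=0$, so this action is a strict local maximum of $Q_k^*(s,\cdot)$. By (4.3), both endpoints of $I_s$ are worse than $a=s$. So a second strict local maximum lies inside $I_s$. ∎

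The same conclusion holds for $m$ independent copies of (4.1), each with its own fee. Then $Q^*$ is a sum, and a product of regimes is a connected set of regular states that contains a product of anchors. Thm. 2 applies although $Q^*$ has at least $2^m$ modes on an open set of states.

### 4.2. Deep hedging with transient risk signals

Now let $s=(y,z,\tau)\in\mathbb R^{d'}\times\mathbb R^m\times\mathbb R$ and
$$r_k(s,a)=b_k(y,a)-\tfrac12\gamma(\tau)\,(a-z)^\top\Sigma\,(a-z),\tag{4.4}$$
with a fixed symmetric matrix $\Sigma\succeq I$ and a non-decreasing function $\gamma$. One may read $z$ as the current hedging target and $\gamma(\tau)$ as the current variance level. We call these signals *transient* if $\lambda_k(s'|s,a)$ does not depend on $(z,\tau)$. Put
$$\Lambda=\max_k\Big(\sup\|\partial_a^2b_k\|+\sum_j\|b_j\|_\infty\cdot\sup_{s,a}\int\|\partial_a^2\lambda_k(s'|s,a)\|\,ds'\Big).$$
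This constant does not depend on $\gamma$.

**Theorem 4.** *A smooth MDP with rewards (4.4), transient signals and $\sup\gamma>\Lambda$ is anchored.*

*Proof.* Write $|a|_\Sigma^2=a^\top\Sigma a$. By transience,
$$Q_k^*(s,a)=H(y,a)-\tfrac12\gamma(\tau)|a-z|_\Sigma^2,\qquad\|\partial_a^2H\|\le\Lambda .$$
Fix $(y,\tau)$ and let $\gamma=\gamma(\tau)$. The function
$$z\mapsto\max_a\big[H(y,a)-\tfrac12\gamma|a|_\Sigma^2+\gamma z^\top\Sigma a\big]$$
is finite and convex, and each maximizer $a$ gives a subgradient $\gamma\Sigma a$. So the maximizer is unique for almost every $z$.

The critical actions are the solutions of $z=a-(\gamma\Sigma)^{-1}\partial_aH(y,a)$. By Sard's theorem they are all non-degenerate for almost every $z$. By Fubini's theorem, almost every state is regular.

Let $(y,z,\tau)$ be regular with maximizer $a^*$. For $\tau'\ge\tau$ put
$$\gamma'=\gamma(\tau'),\qquad z'=\frac{\gamma z+(\gamma'-\gamma)a^*}{\gamma'} .$$
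Up to a term independent of $a$,
$$Q_k^*((y,z',\tau'),a)=Q_k^*((y,z,\tau),a)-\tfrac12(\gamma'-\gamma)|a-a^*|_\Sigma^2 .$$
Thus $a^*$ remains the unique, non-degenerate maximizer along this continuous path of states, and the path stays in one regime. Once $\gamma'>\Lambda$, the function is strictly concave and the state is an anchor. ∎

The path depends on the unknown $a^*$, but it occurs only in the proof. Training draws the signals at random.

### 4.3. Deep hedging with arbitrary continuous costs and utilities

**Theorem 5.** *Consider a replication problem as in Sec. 2.1 and let $\varepsilon>0$. There is a smooth, anchored MDP with the following properties.*

1. *The investor can compute its state $S_k$ from the observed innovations, past actions and private random numbers.*
2. *If $\pi\in\Pi$ and $J(\pi)\ge J^*-\varepsilon$, then the holdings $\delta_{k+1}=\sin\pi_k(S_k)$, taken componentwise, achieve $\mathbb E[u(PL_n)]\ge u^*-4\varepsilon$ in the original problem.*

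The construction uses no knowledge of an optimal strategy. Together with Cor. 1, it shows that gradient training solves the original problem to any prescribed accuracy with high probability.

*Proof.* All reachable states $Y_k$ lie in a bounded set. On a compact neighborhood of this set, approximate the $c_k$ uniformly by polynomials. Approximate the terminal utility, as a function of $Y_n$, by some $\tilde u\in C_c^\infty$. By uniform continuity and induction over dates, close enough approximations change the terminal utility by at most $\varepsilon/2$, for all innovations and holdings.

Substitute $\delta_{k+1}=\sin a$ in the modified update of $Y_k$. Multiply the result by a smooth cutoff in $y$ that equals one on all states reachable in the modified problem. This gives maps $f_k(y,a,\xi)$ that are bounded in $C_b^3$, uniformly in $\xi$. Define
$$\tilde Y_0=Y_0+\sigma\zeta_0,\qquad\tilde Y_{k+1}=f_k(\tilde Y_k,a_k,\xi_{k+1})+\sigma\zeta_{k+1},\qquad S_k=(\tilde Y_k,z_k,\tau_k).$$
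All coordinates of the $\zeta_k$, $z_k$ and $\tau_k$ are independent standard logistic variables drawn by the investor. This gives assertion 1.

Since $f_k$ and $\tilde u$ are Lipschitz, every action sequence satisfies
$$|\tilde u(\tilde Y_n)-u(PL_n)|\le\varepsilon/2+C\sigma\sum_k|\zeta_k| .\tag{4.5}$$
Fix $\sigma>0$ so small that the right side has mean at most $\varepsilon$.

The logistic density $q$ satisfies $|q^{(i)}|\le Cq$ for $i\le3$ and $q(y-t)\le e^{|t|}q(y)$. Hence (H2) holds, and the signals are transient.

Use the rewards (4.4) with $\Sigma=I$, with $b_k=0$ for $k<n-1$, and with
$$b_{n-1}(y,a)=\mathbb E\,\tilde u(f_{n-1}(y,a,\xi_n)+\sigma\zeta_n).$$
Choose a non-decreasing $\gamma\in C_b^3$ with $\inf\gamma>0$ and $\sup\gamma>\Lambda$ such that
$$\tfrac n2\,\mathbb E\gamma(\tau_0)\;\mathbb E(2\sqrt m+|z_0|)^2\le\varepsilon .\tag{4.6}$$
To achieve this, keep $\gamma$ small except far in the right tail. The MDP is now smooth, and it is anchored by Thm. 4.

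By the Bellman recursion, $J^*$ dominates the expected total reward of every non-anticipating strategy. Given a strategy of the original problem, take $a_k=\arcsin\delta_{k+1}$, so that $|a_k|\le2\sqrt m$. Then (4.5) and (4.6) give $J^*\ge u^*-2\varepsilon$.

Conversely, the quadratic term in (4.4) is never positive. So (4.5) gives $\mathbb E[u(PL_n)]\ge J(\pi)-\varepsilon$ for every $\pi\in\Pi$. The two bounds prove assertion 2. ∎

## 5. Conclusions

Multimodality of $Q^*$ does not by itself defeat DH. For the smooth problems and residual networks considered here, one anchor in each regime rules out poor critical points above any prescribed objective level. The tracking model with a steep fixed fee has such anchors. In the markets of Sec. 2.1 they can be supplied at an arbitrarily small loss of utility.

The main open question is efficiency. Thm. 5 includes the maximization of an arbitrary continuous function on a cube, so bounds polynomial in $m$ should not be expected without further structure. Whether such bounds hold for specific fee schedules remains open.

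## References

[1] M. Maggiolo, G. Nuti, M. Štrupl and O. Szehr. Deep hedging under non-convexity: Limitations and a case for AlphaZero. arXiv:2510.01874, 2025.

[2] H. Buehler, L. Gonon, J. Teichmann and B. Wood. Deep hedging. *Quantitative Finance*, 19(8):1271–1291, 2019.

[3] J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024. arXiv:1906.01786.

[4] A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

[5] L. Wang, Q. Cai, Z. Yang and Z. Wang. Neural policy gradient methods: Global optimality and rates of convergence. *ICLR*, 2020.

[6] P. Bartlett, S. Evans and P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.

[7] Y. Lu, C. Ma, Y. Lu, J. Lu and L. Ying. A mean-field analysis of deep ResNet and beyond. *ICML*, 2020. arXiv:2003.05508.

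[8] K. Kawaguchi, J. Huang and L. P. Kaelbling. Every local minimum value is the global minimum value of induced model in non-convex machine learning. arXiv:1904.03673, 2019.

[9] C. Chen and D.-M. Dang. Convergence of neural network policies for risk–reward optimization. arXiv:2603.06563, 2026.

[10] J.-L. Dupret, D. Hainaut and E. Motte. Deep kernel hedging. arXiv:2609.34474, 2026.

[11] P. Holl and N. Thuerey. The unreasonable effectiveness of solving inverse problems with neural networks. arXiv:2408.08119, 2024.

[12] L. Li et al. Learning proximal operators to discover multiple optima. *ICLR*, 2023. arXiv:2201.11945.

[13] X. Lin, Z. Yang, X. Zhang and Q. Zhang. Continuation path learning for homotopy optimization. *ICML*, 2023.

[14] M. Giaquinta and S. Hildebrandt. *Calculus of Variations I*. Springer, 1996.

[15] S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory*, 57(2), 2011.

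[16] A. Yedla, Y.-Y. Jian, P. Nguyen and H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inform. Theory*, 60(11), 2014.

[17] H. Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. *Physica D*, 444, 2023.

[18] D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller. Deterministic policy gradient algorithms. *ICML*, 2014.

[19] K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. *CVPR*, 2016.

[20] O. Ronneberger, P. Fischer and T. Brox. U-Net: Convolutional networks for biomedical image segmentation. *MICCAI*, 2015.

[21] J. Cai, M. Rosenbaum and P. Tankov. Asymptotic lower bounds for optimal tracking: A linear programming approach. *Ann. Appl. Probab.*, 27(4), 2017.

[22] D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3):627–642, 2000.

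[23] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4(2):251–257, 1991.

## Appendix A. Details on the training algorithm

We use the following case of [22, Prop. 3]. Let the objective be bounded with a Lipschitz gradient. Let the noise have conditional mean zero and bounded conditional variance, and let $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then the gradient along the iteration (3.5) tends to zero almost surely.

*Proof of Cor. 1.* Since $J\le J^*$, all superlevel sets of $F$ are compact. Let $\vartheta$ be smooth and non-decreasing, with $\vartheta(t)=t$ for $t\ge J_0-1$ and $\vartheta$ constant for $t\le J_0-2$. Then $\tilde F=\vartheta\circ F$ is constant outside a compact set. So it is bounded and has a bounded Lipschitz gradient.

Run (3.5) with $\tilde F$, and switch off the noise once the iterates leave $\mathcal K=\{F\ge J_0\}$. Until then this is the original iteration. Taylor's formula gives
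$$\tilde F(x^{t+1})\ge\tilde F(x^t)+\eta_t\nabla\tilde F(x^t)\cdot e_{t+1}-C\eta_t^2(1+|e_{t+1}|^2).$$
The middle terms sum to a martingale with variance at most $Cc$. The sum of the subtracted terms has mean at most $Cc$. By Doob's and Markov's inequalities, $\tilde F$ ever falls below $\tilde F(0)-1=J_0$ with probability at most $C'c$. Choose $c$ with $C'c\le p$.

Outside this event, the iterates remain in $\mathcal K$ and $\nabla F(x^t)\to0$ almost surely. Every accumulation point is then a critical point in $\mathcal K$, and Thm. 2 applies. ∎

In Secs. 4.1 and 4.3 the policies and update maps have bounded derivatives, locally uniformly in $x$. The derivative in $x$ of the total reward along a simulated path is therefore bounded by a constant in Sec. 4.1, and by $C(1+\sum_k|z_k|)$ in Sec. 4.3. So the pathwise gradient is unbiased and has a locally bounded second moment, as (3.5) requires.

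## Appendix B. Details on the Proofs of the Lemmas

### B.1. Richness of the Features

*Proof of Lem. 1.* We follow the Fourier argument of [23]. By dominated convergence the identity holds for all $(e,w)$. Differentiation in $e$ shows that it holds for $f(y)=\operatorname{sech}^2(e+w\cdot y)$.

Multiply by $\exp(-ie)$ and integrate over $e$. Fubini's theorem applies because $\operatorname{sech}^2$ and its derivative are integrable. The Fourier transform of $\operatorname{sech}^2$ has no real zeros, so the identity holds for $f(y)=\exp(iw\cdot y)$ and all $w$. Fourier inversion extends it to $C_c^\infty$, and mollification extends it to $C_c^1$. ∎

### B.2. Derivative Bounds

*Proof of Lem. 2.* Fix $k$ and omit it from the notation. Then $\pi^x(s)=a_0$, where
$$s_0=s,\qquad s_l=s_{l-1}+A_l\varphi(s_{l-1}),\qquad a_L=\pi^0(s_L),\qquad a_{l-1}=a_l+B_l\psi(s_{l-1},a_l).$$
We use a discrete Grönwall bound, in either direction of $l$. If $I$ is a set of at most three layers and non-negative numbers $u_l$ satisfy
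$$u_l\le(1+C|x_l|)\,u_{l-1}+C\big(|x_l|+\mathbf 1_{l\in I}\big),\tag{B.1}$$
then $u_l\le e^{CR}(u_0+C(R+3))$.

First, this bounds all $|a_l|$. Hence $\varphi$, $\psi$ and their derivatives up to order three are bounded along the recursion.

Next let $\partial$ be a partial derivative of order $i\le3$ in weights from the layers in $I$. Assume that all derivatives of $s_l$ and $a_l$ of orders $1,\dots,i-1$ are bounded. By the chain rule, $\partial s_l-\partial s_{l-1}$ equals $A_lD\varphi\,\partial s_{l-1}$ plus further terms. Each further term is either a bounded quantity times $A_l$, or a bounded quantity that occurs only for $l\in I$. So $|\partial s_l|$ satisfies (B.1) and is bounded.

Since $\pi^0\in C_b^3$, the derivative $\partial a_L$ is bounded too. The same argument, run backwards, bounds $\partial a_l$. All bounds are uniform in $s$ and $L$. Differentiating once in $s$ shows in the same way that $\pi^x\in\Pi$.

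Finally, with $y_i$ denoting the state at date $i$,
$$J(\pi^x)=\sum_k\int r_k(y_k,\pi_k^x(y_k))\,\mu(y_0)\prod_{i<k}\lambda_i\big(y_{i+1}|y_i,\pi_i^x(y_i)\big)\,dy_0\cdots dy_k .$$
By (H1) and (H2), the derivatives in $x$ of the $k$-th integrand up to order three are dominated by $C(1+|y_k|^2)\prod_{i\le k}\mu(y_i)$. This function is integrable. ∎

### B.3. Balance of the Layers

*Proof of Lem. 3.* Freeze all layers except $(k,l)$ and $(k,l+1)$. Let $f(y,y')$ be $J$ as a function of these two. Their dimension does not depend on $L$. By Lem. 2, the derivatives of $f$ of orders one to three are $O(1)$ on the segment from zero to $(x_{k,l},x_{k,l+1})$.

Since $T_0$ is the identity, $f(y,0)=f(0,y)$ for all $y$. At the origin, the two partial gradients therefore have a common value $g$, and the two diagonal Hessian blocks have a common value $H$. Let $E$ be the off-diagonal block.

Now put $y=x_{k,l}$ and $y'=x_{k,l+1}$. Criticality gives $\beta Ly=\nabla_yf$ and $\beta Ly'=\nabla_{y'}f$. Hence $y,y'=O(L^{-1})$. By Taylor's formula,
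$$\beta Ly=g+Hy+Ey'+O(L^{-2}),\qquad\beta Ly'=g+E^\top y+Hy'+O(L^{-2}).$$
Subtracting,
$$\beta L(y-y')=(H-E)(y-y')+(E-E^\top)y+O(L^{-2}).$$
The right side is $O(L^{-1})$, so $y-y'=O(L^{-2})$. Substituting this back gives
$$\beta L(y-y')=(E-E^\top)y+O(L^{-2}).$$
Take the inner product with $y+y'=2y+O(L^{-2})$. The matrix $E-E^\top$ is antisymmetric, so the leading term vanishes. We obtain $\beta L(|y|^2-|y'|^2)=O(L^{-3})$. ∎

## Appendix C. Counterexamples and the Role of the Assumptions

### C.1. A regime without an anchor

Let $n=d=m=1$, let $\mu$ be logistic and let $\pi^0=0$. Take
$$r_0(s,a)=-a^2+5(1+\tanh s)\,\omega(a),$$
where $\omega$ is smooth and supported in $[1,3]$, with $\omega(2)=1$. All sufficiently negative states are anchors. For $s\ge0$ we have $r_0(s,2)>0=r_0(s,0)$, so $J^*>0=J(\pi^0)$.

For $x$ near zero we have $|\pi^x|\le1$ everywhere, and hence $J(\pi^x)\le0$. Thus $x=0$ is a strict local maximum of $F$ for all $N$, $L$ and $\beta$. It is not enough that some regime has an anchor.

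### C.2. A deterministic initial state

Let $n=1$ and replace $\mu$ by the point mass at $s^0$. If $\pi^0(s^0)$ is any local maximizer of $r_0(s^0,\cdot)$, then $x=0$ is a strict local maximum of $F$, whatever happens in other states. This is the mechanism of [1, Thm. 2(2)]. The market experiments in [1] likewise record the first trade from a fixed initial state, so they are consistent with Thm. 2.

### C.3. Layers that do not deform the input

Take the model of Thm. 3 with $n=1$. Select a non-optimal local maximizer on a small interval of states in $(h,1)$, and an optimal action elsewhere. Approximate this selection in measure by uniformly bounded smooth policies.

Along this sequence $J$ stays bounded away from $J^*$, while $g_0\to0$ in $L^1(\mu)$. The first two families of entries in (3.1) therefore tend to zero. So Thm. 1 fails if $A$ is frozen at zero: the first-order condition in each state does not locate the no-trade band.
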